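# Zero, one or two derivatives: The worst-case smoothness loss of the BdryMatérn GP on irregular domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryMatérn Gaussian process (GP) of Ding, Mak and Wu builds boundary information into a Matérn model of smoothness $\nu>2$, on any connected domain whose boundary is twice-differentiable almost everywhere. We determine how much smoothness survives in the worst case over such domains in $[0,1]^d$, for $d\ge2$ and a constant Robin coefficient. The best root-mean-square $L^2$ error from $n$ design points, or from $n$ basis functions, has order $n^{-\nu/d}$ for Dirichlet, $n^{-(\nu-1)/d}$ for Robin, and $n^{-(\nu-2)/d}$ for Neumann boundaries. Our main theorem gives the sharp order under a bound on surface area, uniformly in that bound and in the Robin coefficient. With bounded area, Robin boundaries lose nothing exactly when $d\le4$, while Neumann boundaries lose $(3d-4)/(2d-2)$ derivatives. We also find the sharp order in terms of the box dimension of the boundary. For $d=2$ and $2<\nu<3$, we construct a fixed Neumann domain on which no basis of the prescribed size attains the kernel approximation rate stated for this model. Finally, we show that the kernel is bounded on every domain in the class exactly when $\nu>0$ (Dirichlet), $\nu\ge1$ (Robin) or $\nu>2$ (Neumann).

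## 1. Introduction

When a computer simulator is expensive to run, a Gaussian process (GP) fitted to a few runs often serves as its surrogate. The accuracy of the surrogate is governed by smoothness. For a Matérn GP of smoothness $\nu$ on a cube in $\mathbb R^d$, the best $n$-point design has root-mean-square error of order $n^{-\nu/d}$, and so does the best expansion in $n$ basis functions [18].

Many simulators also obey known boundary conditions, and several GP models make use of them [7, 10, 20, 21]. Ding, Mak and Wu [1] recently proposed the BdryMatérn GP for irregular domains. It is the solution of $(\kappa^2-\Delta)f=\mathcal W$ under a Dirichlet, Robin or Neumann condition, where $\mathcal W$ is a Matérn GP of smoothness $\nu-2>0$ on $\mathbb R^d$. Solving the equation is meant to restore the two missing derivatives. Accordingly, [1] states Matérn-type path smoothness and a single kernel approximation rate for all three boundary types, on every connected domain whose boundary is twice-differentiable almost everywhere.

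Inside the domain, both derivatives are indeed restored. Near the boundary they need not be, but this alone may be harmless, since an isolated corner singularity can be absorbed by a better basis or design. We ask what is lost *after* the basis and the design have been optimized for the domain.

We answer this with matching upper and lower bounds. For $\nu>2$ and a fixed boundary condition, the worst-case optimal error has order $n^{-\nu_*/d}$. Table 1 gives the effective smoothness $\nu_*$.

**Table 1.** Effective smoothness $\nu_*$ (Theorems 4.1 and 4.3). Here $\alpha=\nu+d/2$, and the constants defining each class are fixed and sufficiently large.

| Class of domains | Dirichlet | Robin | Neumann |
|---|---|---|---|
| All admissible domains | $\nu$ | $\nu-1$ | $\nu-2$ |
| Bounded surface area | $\nu$ | $\nu-\frac{(d-4)_+}{2d-2}$ | $\nu-\frac{3d-4}{2d-2}$ |
| Boundary of box dimension $\gamma$ | $\nu$ | $\min\{\nu,\frac{d(\alpha-1)}{\gamma}-\frac d2\}$ | $\min\{\nu,\frac{d(\alpha-2)}{\gamma}-\frac d2\}$ |
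| Planar, enclosed by one curve of bounded length | $\nu$ | $\nu$ | $\min\{\nu,2\nu-3\}$ |

The losses come from small, nearly closed pockets. In a pocket of radius $r$ with Robin coefficient $c$, the solution is roughly $r/(r+c)$ times the local value of $\mathcal W$. The forcing is thus damped but not smoothed. The harder half of our results shows that no other geometry does worse.

The same pockets settle two further questions about [1]. Its restriction $\nu>2$ is necessary for Neumann boundaries, but can be relaxed to exactly $\nu\ge1$ for Robin boundaries. Its kernel approximation rate cannot hold in the stated generality, even if the B-splines are replaced by any other basis of the same size.

Section 2 fixes the model and reviews earlier work. Section 3 constructs the domains and finds the range of $\nu$. Section 4 presents the sharp rates, Section 5 treats fixed domains, and Section 6 concludes. The longer proofs are in the appendices.

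## 2. Background & Motivation

Throughout, $d\ge2$, $\kappa>0$, $L=\kappa^2-\Delta$ and $\alpha=\nu+d/2$. Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,\nu,\kappa$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and Lebesgue norms on the domain $\mathcal X$. Functions on $\mathcal X$, and their gradients taken within $\mathcal X$, are extended by zero. The space $H^t=H^t(\mathbb R^d)$ has norm
$$\|z\|_{H^t}^2=(2\pi)^{-d}\int(\kappa^2+|\omega|^2)^t|\hat z(\omega)|^2d\omega .$$

### 2.1. The BdryMatérn GP

We use the following precise form of the domain assumption in [1].

**Definition 2.1.** A nonempty connected open set $\mathcal X\subseteq(0,1)^d$ is *admissible* if, near every boundary point outside a closed $\mathcal H^{d-1}$-null set, it is the region on one side of a $C^2$ graph. We write $\sigma$ for the surface measure $\mathcal H^{d-1}$ on $\partial\mathcal X$, whose total mass may be infinite.

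The boundary condition is $\partial u/\partial\mathbf n+cu=0$ with a constant $c\in[0,\infty]$. The cases $c=0$, $0<c<\infty$ and $c=\infty$ are Neumann, Robin and Dirichlet. We take $\mathbf n$ outward, so that $c$ is absorbing, as in the Feynman–Kac weights of [1]. Let
$$\mathcal E(u,\varphi)=\int_{\mathcal X}(\kappa^2u\varphi+\nabla u\cdot\nabla\varphi)\,dx+c\int u\varphi\,d\sigma ,$$
where the last term is omitted for $c\in\{0,\infty\}$. Its domain is $V=\{u\in H^1(\mathcal X):\mathcal E(u,u)<\infty\}$ if $c<\infty$, and $V=H^1_0(\mathcal X)$ if $c=\infty$.

The Green's operator $G:L^2(\mathcal X)\to V$ is defined by $\mathcal E(Gv,\varphi)=\langle v,\varphi\rangle$ for all $\varphi\in V$. It is self-adjoint and injective on $L^2(\mathcal X)$. Also, $GL\varphi=\varphi$ whenever $\varphi\in H^2$ has compact support in $\mathcal X$.

Let $u=Gv$, and let $\Phi$ be odd, nondecreasing and $C^1$ with bounded derivative. Testing with $\Phi(u)$ gives
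$$\kappa^2\int u\Phi(u)+\int\Phi'(u)|\nabla u|^2+c\int u\Phi(u)\,d\sigma=\int v\Phi(u),\tag{1}$$
with every term on the left nonnegative. Letting $\Phi$ approach the sign function yields
$$\kappa^2\|u\|_1+c\int|u|\,d\sigma\le\|v\|_1.\tag{2}$$

Put $g_\omega=G(e^{i\omega\cdot x})$. This function is smooth in $\mathcal X$, and $|g_\omega|\le\kappa^{-2}$ by (2) and duality. Up to a variance factor, the BdryMatérn kernel is
$$k(x,x')=(2\pi)^{-d}\int(\kappa^2+|\omega|^2)^{2-\alpha}g_\omega(x)\overline{g_{\omega}(x')}\,d\omega.\tag{3}$$
For $\nu>2$ it is continuous, and bounded uniformly in $\mathcal X$ and $c$. It is the covariance of $f=G\mathcal W$, where the Matérn GP $\mathcal W$ has spectral density $(2\pi)^{-d}(\kappa^2+|\omega|^2)^{2-\alpha}$. This is how [1] introduces the model, following the SPDE approach of [15]. We do not use the path integral formulas that [1] then derives from (3).

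Let $K$ be the integral operator with kernel $k$. By (3),
$$\langle Kv,v\rangle=\|Gv\|^2_{H^{2-\alpha}}=\sup_{\psi\ne0}\frac{\langle\psi,Gv\rangle^2}{\|\psi\|^2_{H^{\alpha-2}}}.\tag{4}$$

### 2.2. Optimal Designs and Optimal Bases

Let $\nu>2$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $K$. We study three errors:
$$e_n^2=\inf_{x_1,\dots,x_n\in\mathcal X}\int_{\mathcal X}\operatorname{Var}\{f(x)\mid f(x_1),\dots,f(x_n)\}\,dx,$$
$$T_n^2=\inf_{\dim Y\le n}\mathbb E\operatorname{dist}_{L^2}(f,Y)^2=\sum_{j>n}\lambda_j,\qquad 
\delta_n^2=\inf_{\operatorname{rank}\hat k\le n}\|k-\hat k\|^2_{L^2(\mathcal X\times\mathcal X)}=\sum_{j>n}\lambda_j^2.$$
These are the errors of the best design, the best basis and the best low-rank kernel. In particular, $\delta_n$ is a lower bound for any finite element kernel with $n$ basis functions, however many Brownian paths are used to build it.

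**Lemma 2.2 (Reduction to eigenvalues).** *For $\nu>2$ and $n\ge1$,*
$$n\lambda_{2n}\le T_n^2\le e_n^2,\qquad e_{2n}^2\le2T_n^2,\qquad \sqrt n\,\lambda_{2n}\le\delta_n,\qquad\delta_{2n}\le T_n^2/\sqrt n .$$

*Proof.* The posterior mean lies in the span of the $k(\cdot,x_i)$, so $T_n\le e_n$. Monotonicity of $\lambda_j$ gives the remaining bounds, except the one on $e_{2n}$.

That bound is the volume sampling argument of [3, 13]. Let $s_m$ be the $m$th elementary symmetric function of $(\lambda_j)$. Then $\int_{\mathcal X^m}\det[k(x_i,x_j)]=m!\,s_m$ by Mercer's expansion and the Cauchy–Binet formula. Adding a point multiplies the determinant by the posterior variance at that point. Hence a $2n$-point design drawn with density proportional to the determinant has expected integrated variance $(2n+1)s_{2n+1}/s_{2n}$. Any set of $2n+1$ indices contains at least $n+1$ that exceed $n$, so $(n+1)s_{2n+1}\le s_{2n}T_n^2$. ∎

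We say that a class of domains *has rate* $\rho_n$ if, with suprema taken over the class,
$$\sup e_n\asymp\sup T_n\asymp\rho_n\quad\text{and}\quad\sup\delta_n\asymp\rho_n^2/\sqrt n\qquad(n\ge1).$$
All our rates satisfy $\rho_1\ge1$ and $\rho_m\asymp\rho_n$ for $n\le m\le2n$. Since $T_0\lesssim1$, Lemma 2.2 leaves two things to prove for each $n$:

- **(U)** $T_{Cn}\lesssim\rho_n$ on every domain of the class, for some integer constant $C$;
- **(L)** $\lambda_{2n}\gtrsim\rho_n^2/n$ on some domain of the class.

### 2.3. Existing Work on Irregular Domains

**Neumann spectra:** Domains made of rooms and passages go back to Courant and Hilbert [6]. They can give the Neumann Laplacian essential spectrum [14], and Weyl's law can fail even on Hölder domains [17]. Our examples adapt this classical idea.

**Robin spectra:** Maz'ya's inequality [16] underlies the theory of Robin problems on arbitrary domains [8]. Antunes, Freitas and Kennedy [2] used $n$ equal balls to show that the optimal $n$th Robin eigenvalue at fixed volume is $O(n^{1/d})$, in contrast with the Weyl order $n^{2/d}$. This is the closest precursor of the one-derivative loss.

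These works concern the spectrum of $G$, whereas $K$ depends on how $G$ acts on functions that are smooth in the ambient space. Multiplying singular values suffices for the upper bounds in the first row of Table 1, but not under an area bound. There it gives only $\nu_*\ge\nu-2$ for Neumann boundaries, and at best $\nu_*\ge\nu-2+d/(d-1)$ for Robin boundaries, which misses the threshold $d=4$. To our knowledge, the sharp rates below are new.

**Techniques:** We borrow coverings adapted to a measure from [4, 19], and nonlinear test functions from [5]. The idea of a Poincaré inequality that holds outside a small exceptional set is due to De Giorgi, Carriero and Leaci [9].

## 3. The Range of the Smoothness Parameter

We first construct the domains used in our lower bounds, and then determine for which $\nu$ the kernel (3) is bounded.

### 3.1. Domains with Rooms

An open ball $R\subset\mathcal X$ is a *room with door width $\varepsilon$* if there is $y_0\in\partial R$ such that $\mathcal X$ coincides with $R$ near every point of $\partial R\setminus B(y_0,\varepsilon)$. The next estimate does not depend on the rest of the domain.

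**Lemma 3.1 (Response of a room).** *For each $a\in(0,1]$ there is $\varepsilon(a)>0$, depending also on $d$ and $\kappa$, with the following property. Let $R$ be a room of radius $a$ and door width $\varepsilon(a)$ in an admissible domain, and let $0\le c\le1/a$. Then there are functions $v_R\neq0$ and $w_R$, vanishing outside $R$, such that*
$$w_R\ge1\text{ on }R,\qquad\|v_R\|_2^2\lesssim a^d(1+c/a)^2,\qquad\|Gv_R-w_R\|_2\le\tfrac14|R|^{3/2}.$$

*Proof.* On $R=B(y,a)$ put
$$w=1+\frac{c}{2a}(a^2-|x-y|^2),\qquad v=Lw=\kappa^2w+\frac{cd}a .$$
Then $1\le w\le3/2$, and $w$ satisfies the Robin condition on the whole sphere. Thus $\mathcal E_R(w,\varphi)=\int_Rv\varphi$ for $\varphi\in H^1(R)$, where $\mathcal E_R$ is the form of the ball alone.

Points have zero capacity when $d\ge2$. So there are Lipschitz functions $\zeta$, equal to one on $B(y_0,2\varepsilon)$, with $\|\zeta\|_{H^1}\to0$ as $\varepsilon\to0$. The function $\tilde w=(1-\zeta)w\mathbf 1_R$ vanishes near the door. It therefore lies in $V$, and $\mathcal E(\tilde w,\varphi)=\mathcal E_R(\tilde w,\varphi)$ for $\varphi\in V$. By the trace inequality on $R$,
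$$\mathcal E(Gv-\tilde w,\varphi)=\mathcal E_R(\zeta w,\varphi)\le C(a)\|\zeta\|_{H^1}\,\mathcal E(\varphi,\varphi)^{1/2}.$$
Taking $\varphi=Gv-\tilde w$ gives $\|Gv-w\mathbf 1_R\|_2\le C(a)\|\zeta\|_{H^1}$. Now choose $\varepsilon$ small. ∎

We call such rooms *tight*. To place an *array* of $J^d$ tight rooms in a cube $D\subseteq(0,\frac12)^d$, divide $D$ into $J^d$ equal cells, write $8\ell$ for their side, and choose $a\le\ell$. For each cell center $y$, remove from $(0,1)^d$ the shell $\{a\le|x-y|\le2a\}$, except for an open cylinder of radius $\frac12\min\{a,\varepsilon(a)\}$ around one ray from $y$. The resulting domain is admissible, and the array adds surface area at most $CJ^da^{d-1}$.

We also fix disjoint open cubes $D_1,D_2,\ldots\subset(0,\frac12)^d$ of sides $1/(4j^2)$, lined up so that they converge to a point. Placing an array in every $D_j$ again gives an admissible domain, since its edges and this one point form a closed $\mathcal H^{d-1}$-null set.

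### 3.2. Existence of the Kernel

The variance $k(x,x)\in[0,\infty]$ in (3) is defined for all $\nu>0$.

**Theorem 3.2 (Exact range of $\nu$).**

*(a) Suppose that $c=\infty$ and $\nu>0$, or $0<c<\infty$ and $\nu\ge1$, or $c=0$ and $\nu>2$. Then $k$ is bounded on every admissible domain, by a constant depending only on $d,\nu,\kappa,c$.*

*(b) There is an admissible domain on which $\int_{\mathcal X}k(x,x)\,dx=\infty$ for every other pair $(c,\nu)$ with $\nu>0$.*

*Proof.* (a) The case $\nu>2$ was noted after (3). For $c=\infty$, apply the maximum principle to $g_\omega-e^{i\omega\cdot x}/(\kappa^2+|\omega|^2)$. This gives $|g_\omega|\le2/(\kappa^2+|\omega|^2)$, which suffices for $\nu>0$.

Now let $0<c<\infty$. Take $v\in L^2(\mathcal X)$ with $\|v\|_1=1$, and put $u=Gv$, $p=1+1/d$ and $q=d/(d-1)$. Using $\Phi(t)=\operatorname{sgn}(t)\{1-(1+|t|)^{-1/d}\}$ in (1) gives $\int|\nabla u|^2(1+|u|)^{-p}\le d$. Since $p\le q$, the Cauchy–Schwarz inequality gives $\|\nabla u\|_1\lesssim1+\|u\|_q^{p/2}$. By Maz'ya's inequality (8) in Appendix A and by (2), $\|u\|_q$ is finite and
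$$\|u\|_q\lesssim1+\|u\|_q^{p/2}+1/c.$$
As $p<2$, it follows that $\|u\|_q\lesssim1+1/c$.

The dual of the Sobolev embedding $H^{d/2-1}\subset L^d$ now gives $\|Gv\|_{H^{2-\alpha}}\lesssim1+1/c$ for $\nu\ge1$. Let $v$ run through an approximate identity at $x$. Then $\widehat{Gv}(-\omega)=\int g_\omega v\to g_\omega(x)$, and Fatou's lemma gives $k(x,x)\lesssim(1+1/c)^2$.

(b) Let $R$ be a tight room of radius $a$ with $ca\le1$, and let $|\omega|\le1/a$. Lemma 3.1 gives
$$\Big|\int g_\omega v_R\Big|=\Big|\int e^{i\omega\cdot x}Gv_R\Big|\ge|R|\cos1-\tfrac14|R|\ge\tfrac14|R|.$$
Hence $\int_R|g_\omega|^2\gtrsim|R|(1+c/a)^{-2}$.

Place in each $D_j$ an array with $J=2^{2^j}$ and radius $a_j=\ell$. Its rooms have total volume of order $j^{-2d}$. For $c<\infty$ and all large $j$,
$$\int_{D_j\cap\mathcal X}k(x,x)\,dx\gtrsim j^{-2d}\Big(1+\frac c{a_j}\Big)^{-2}\int_{|\omega|\le1/a_j}(\kappa^2+|\omega|^2)^{2-\alpha}d\omega .$$
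For $c=0$ and $\nu\le2$, this is at least a constant times $j^{-2d}\log(1/a_j)$. For $0<c<\infty$ and $\nu<1$, it is at least a $c$-dependent constant times $j^{-2d}a_j^{2\nu-2}$. Both tend to infinity. ∎

Thus the common choice $\nu=3/2$ is available on all admissible domains for Robin boundaries, but not for Neumann boundaries.

## 4. Sharp Worst-Case Rates

From here on $\nu>2$, as in [1]. We write $h=n^{-1/d}$, and read $r/(r+c)$ as zero when $c=\infty$.

### 4.1. Domains of Bounded Surface Area

**Theorem 4.1 (Sharp rate under an area bound).** *Let $\nu>2$, $c\in[0,\infty]$ and $S\in[4d,\infty]$. The class of admissible domains with $\sigma(\partial\mathcal X)\le S$ has rate*
$$\rho_n=h^\nu+h^{\nu-2}\,(nr^d)^{1/2}\,\frac r{r+c},\qquad r=\min\big\{h,(S/n)^{1/(d-1)}\big\}.\tag{5}$$
*The implied constants do not depend on $n$, $S$ or $c$.*

Here $r$ is the largest radius at which $n$ rooms fit within both the cube and the area bound. The second term of (5) has three factors: the part of the forcing that $n$ observations cannot resolve, the square root of the total room volume, and the Robin damping.

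Taking $S=\infty$ gives the first row of Table 1. For fixed $S<\infty$, the second term has order $h^{\nu-2}n^{-1/(2d-2)}$ if $c=0$, and $h^{\nu-2}n^{-3/(2d-2)}$ for fixed $0<c<\infty$. The latter is $O(h^\nu)$ exactly when $d\le4$. This gives the second row.

The upper bound is proved in Appendix B. The lower bound uses the following lemma.

**Lemma 4.2 (Eigenvalue lower bounds).** *Let $\nu>2$ and let $\mathcal X$ be admissible.*

*(a) If $\mathcal X$ contains an open cube of side $1/2$, then $\lambda_n\gtrsim n^{-1-2\nu/d}$ for every $c$.*

*(b) Suppose $\mathcal X$ has $N$ tight rooms of radius $a$ whose centers are at least $4\ell$ apart, where $a\le\ell\le1$. If $c\le1/a$, then*
$$\lambda_N\gtrsim\ell^{2\nu-4}a^d\Big(\frac a{a+c}\Big)^2.$$

*Proof.* Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. For $4\ell$-separated points $y_i$ and a vector $b$, put $\psi=\sum_ib_i\chi((\cdot-y_i)/\ell)$. The supports are disjoint, so
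$$\|\psi\|^2_{H^t}\le C_t\,\ell^{d-2t}|b|^2\tag{6}$$
for integers $t\ge0$. Hölder's inequality extends this to all real $t\ge0$.

(a) Place $n$ bumps inside the cube, with $\ell\asymp n^{-1/d}$, and let $v=L\psi$. Then $Gv=\psi$ and $\|v\|_2^2\lesssim\ell^{d-4}|b|^2$. By (4) and (6), $\langle Kv,v\rangle\gtrsim\ell^{d+2\alpha-4}|b|^2$. The min–max principle gives $\lambda_n\gtrsim\ell^{2\alpha}$.

(b) Let the $y_i$ be the centers of the rooms $R_i$, each of volume $|R|$, and let $v=\sum_ib_iv_{R_i}$. We have $\psi=b_i$ on $R_i$, $\|\psi\|_2\le|b|$ and $N|R|\le1$. Hence
$$\langle\psi,Gv\rangle\ge|R||b|^2-\tfrac14\sqrt N\,|R|^{3/2}|b|^2\ge\tfrac34|R||b|^2.$$
By (4) and (6), $\langle Kv,v\rangle\gtrsim a^{2d}\ell^{2\nu-4}|b|^2$. Also $\|v\|_2^2\lesssim a^d(1+c/a)^2|b|^2$. Apply the min–max principle again. ∎

*Proof of (L) in Theorem 4.1.* Place an array in $(0,\frac12)^d$ with $J=\lceil(2n)^{1/d}\rceil$, so that $\ell\asymp h$, and with $a=\epsilon_0r$. For a small $\epsilon_0=\epsilon_0(d)\le1$, we have $a\le\ell$ and the total area is at most $2d+S/2\le S$.

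Lemma 4.2(a) supplies the first term of (5). If $c\le1/a$, part (b) supplies the second. If $c>1/a$, then $r/(r+c)\le h^2$, so the second term is at most the first. ∎

### 4.2. Boundaries of Given Dimension

The rooms above are spread far apart, so each sees a different part of the forcing. A bound on the box dimension of the boundary limits this spreading. For $d-1\le\gamma\le d$, let $\mathfrak M(\gamma,M)$ be the class of admissible domains with
$$|\{x\in\mathbb R^d:\operatorname{dist}(x,\partial\mathcal X)<t\}|\le Mt^{d-\gamma},\qquad0<t\le1.$$

**Theorem 4.3 (Sharp rate under a dimension bound).** *Let $\nu>2$ and $c\in[0,\infty]$. There is $M_0(d)$ such that, for $M_0(d)\le M<\infty$, the class $\mathfrak M(\gamma,M)$ has rate*
$$\rho_n=h^\nu+r^{\nu-2}\,(nr^d)^{1/2}\,\frac r{r+c},\qquad r=n^{-1/\gamma}.$$
*For $d=2$ and $8\le S<\infty$, the admissible domains bounded by a Jordan curve of length at most $S$ have this rate with $\gamma=1$. The implied constants may depend on $\gamma$, $M$ and $S$, but not on $n$ or $c$.*

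The proof is in Appendix C. This gives the last two rows of Table 1. For instance, on planar Jordan domains of bounded length, the Neumann model keeps the Matérn rate for $\nu=7/2$. For $\nu=5/2$, its worst-case error is of order $n^{-1}$ instead of $n^{-5/4}$.

## 5. Fixed Domains and Kernel Approximation

The extremal domains of Section 4 change with $n$. At the cost of a logarithmic factor, one domain serves for all $n$.

**Theorem 5.1 (Lower bounds on fixed domains).** *Fix $d\ge2$ and $\kappa>0$. There are an admissible domain $\mathcal X_1$, an admissible domain $\mathcal X_2$ of finite surface area and, for $d=2$, an admissible Jordan domain $\mathcal X_3$ of finite length, with the following property. Let $\nu>2$ and $c\in[0,\infty]$, and take $\nu_*$ from the first, second and fourth rows of Table 1, respectively. Then, for all $n\ge2$,*
$$e_n\ge T_n\ge\frac{n^{-\nu_*/d}}{C(\log 2n)^{C}},\qquad\delta_n\ge\frac{n^{-1/2-2\nu_*/d}}{C(\log 2n)^{C}},$$
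*where $C$ depends on $d,\nu,\kappa,c$.*

*Proof.* In each $D_j$ place an array with $J=2^j$. It has $N_j=2^{jd}$ rooms and $\ell_j\asymp j^{-2}N_j^{-1/d}$. For $\mathcal X_1$, take $a_j=\ell_j$. For $\mathcal X_2$, take
$$a_j=2^{-j/(d-1)}\ell_j\asymp j^{-2}N_j^{-1/(d-1)},$$
so that the added area is at most $C\sum_jj^{-2(d-1)}<\infty$.

For $\mathcal X_3$, start from $(0,1)\times(0,\frac12)$ and mark consecutive intervals of lengths $1/(4j^2)$ on its top side. Above the $j$th interval put $N_j=2^j$ discs of radius $a_j=\ell_j=1/(16j^2N_j)$, with centers $4a_j$ apart at height $\frac12+2a_j$. Join each disc to the rectangle by a vertical corridor thin enough to make it a tight room. The boundary is a Jordan curve of length at most $3+C\sum_jj^{-2}$.

For $c<\infty$ and all large $j$, the two parts of Lemma 4.2 give $\lambda_{N_j}\ge C^{-1}j^{-C}N_j^{-1-2\nu_*/d}$. For $c=\infty$, part (a) alone does so. Since $N_{j+1}/N_j$ is constant, monotonicity extends this bound to all indices. Lemma 2.2 finishes the proof. ∎

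For $\nu>\max\{2,d/2\}$, Theorem 4.4 of [1] states that a B-spline kernel built from $m$ inducing points has $L^2$ error $O(m^{-\nu/(2\nu+d)})$ with probability tending to one. That kernel has rank $O(m^{d/(2\nu+d)})$.

**Corollary 5.2 (No basis attains the stated rate).** *Let $d\in\{2,3\}$, $2<\nu<4-d/2$ and $c=0$. On $\mathcal X_1$, every sequence of kernels $\hat k_m$ of rank $O(m^{d/(2\nu+d)})$ satisfies*
$$m^{\nu/(2\nu+d)}\,\|\hat k_m-k\|_{L^2(\mathcal X_1\times\mathcal X_1)}\to\infty .$$

*Proof.* Apply Theorem 5.1 with $\nu_*=\nu-2$. The inequality $\frac12+\frac{2(\nu-2)}d<\frac\nu d$ is equivalent to $\nu<4-d/2$. ∎

For the values $d=2$ and $\nu=5/2$ used in the experiments of [1], the error is at least $m^{-2/7}$ up to logarithms, against a stated $m^{-5/14}$. That theorem therefore needs a further assumption on the domain. We make no claim about the four test domains of [1].

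## 6. Conclusion

For $\nu>2$ and a constant Robin coefficient, we found the worst-case accuracy of the BdryMatérn GP under optimal designs and optimal bases. Over all admissible domains, Dirichlet, Robin and Neumann boundaries cost zero, one and two derivatives. Theorems 4.1 and 4.3 show exactly how much of this is recovered by controlling the area or the dimension of the boundary.

The loss is caused by the way the condition is imposed. Conditioning a Matérn GP on linear boundary observations can only decrease its covariance operator. By the argument of Lemma 2.2, the conditioned process keeps the bound $e_n\lesssim n^{-\nu/d}$ on every domain. On the other hand, if a simulator really solves $Lf=\mathcal W$ under the given boundary condition, then our lower bounds apply to every surrogate for it.

We have not treated variable coefficients $c(x)$, rates for $\nu\le2$, or boundaries that are Hölder graphs. We also do not know the best logarithmic factors in Theorem 5.1.

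## Appendix A. Inequalities on Admissible Domains

Let $B$ be an open ball and $0\le u\in H^1(\mathcal X)$. For $t\ge0$, put $E_t=B\cap\{u>t\}$. Let $P_{\rm in}(t)$ be the perimeter of $E_t$ in $B\cap\mathcal X$. Let $P_{\rm bd}(t)$ be the $\sigma$-measure of the part of $B\cap\partial\mathcal X$ where the trace of $u$ is at least $t$. The coarea and layer-cake formulas give, for $j=1,2$,
$$\int_0^\infty t^{j-1}P_{\rm in}(t)\,dt=\int_Bu^{j-1}|\nabla u|,\qquad\int_0^\infty jt^{j-1}P_{\rm bd}(t)\,dt=\int_Bu^j\,d\sigma .$$

**Lemma A.1.** *If $t>0$ and $|E_t|\le|B|/2$, then*
$$|E_t|^{1-1/d}\le C_d\{P_{\rm in}(t)+P_{\rm bd}(t)\}.\tag{7}$$

*Proof.* We use standard facts from [12, Chapter 5], and may assume that the right side is finite. The measure-theoretic boundary of $E_t$ has $\mathcal H^{d-1}$-measure $P_{\rm in}(t)$ in $B\cap\mathcal X$.

At $\sigma$-almost every boundary point, the trace of $u$ is its Lebesgue limit from within $\mathcal X$. If this limit is less than $t$, then $E_t$ has density zero there. So the measure-theoretic boundary has measure at most $P_{\rm bd}(t)$ in $B\cap\partial\mathcal X$.

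By Federer's criterion, $E_t$ has perimeter at most $P_{\rm in}(t)+P_{\rm bd}(t)$ in $B$. The relative isoperimetric inequality in a ball gives (7). ∎

Take $B\supset\mathcal X$ with $|B|\ge2$, apply (7) to $|u|$, and integrate in $t$ using Minkowski's inequality. This yields Maz'ya's inequality
$$\|u\|_{d/(d-1)}\le C_d\Big(\|\nabla u\|_1+\int|u|\,d\sigma\Big),\qquad u\in H^1(\mathcal X).\tag{8}$$

**Lemma A.2.** *Let $0<r\le h$, and let $B$ have radius at most $h$. Suppose that $B$ has radius at most $r$, or that $\sigma(B)\le r^{d-1}$. If $u\in H^1(\mathcal X)$ and $\int_Bu=0$, then*
$$\int_B|u|\lesssim h\int_B|\nabla u|+r^{d/2}\|u\|_{L^2(B)},\tag{9}$$
$$\int_Bu^2\lesssim h^2\int_B|\nabla u|^2+r\int_Bu^2\,d\sigma.\tag{10}$$

*Proof.* Consider a level set $E_t$ of $u^+$ or $u^-$, with $t>0$ and $|E_t|\le|B|/2$. Fix $C_0\ge|B(0,1)|$ with $C_0^{1-1/d}\ge2C_d$. If $|E_t|>C_0r^d$, then $B$ has radius greater than $r$. So $P_{\rm bd}(t)\le r^{d-1}$, and this term can be absorbed into the left side of (7). Multiplying by $|E_t|^{1/d}\lesssim h$ gives
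$$|E_t|\lesssim hP_{\rm in}(t)\qquad\text{if }|E_t|>C_0r^d.\tag{11}$$
Otherwise we multiply (7) by $|E_t|^{1/d}\lesssim r$. In both cases,
$$|E_t|\lesssim hP_{\rm in}(t)+rP_{\rm bd}(t).\tag{12}$$

After changing the sign of $u$, we may assume $|B\cap\{u>0\}|\le|B|/2$. Then (11) and (12) apply at all positive levels of $u^+$. Let $t_0$ be the least $t\ge0$ with $|E_t|\le C_0r^d$. By (11) and the Cauchy–Schwarz inequality,
$$\tfrac12\int_B|u|=\int_0^{t_0}|E_t|\,dt+\int_{E_{t_0}}(u-t_0)\lesssim h\int_B|\nabla u|+r^{d/2}\|u\|_{L^2(B)}.$$
This is (9).

Next put $I=h\int_B|u||\nabla u|+r\int_Bu^2d\sigma$. Integrating (12) against $2t\,dt$ gives $\int_B(u^+)^2\lesssim I$. By Markov's inequality, (12) applies to $u^-$ at all levels above
$$t_1=\frac2{|B|}\int_Bu^-=\frac2{|B|}\int_Bu^+.$$
Hence $\int_B(u^-)^2\le t_1^2|B|+CI\le4\int_B(u^+)^2+CI$. Thus $\int_Bu^2\lesssim I$, and Young's inequality gives (10). ∎

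An *$(n,r)$-cover* is a family of at most $Cn$ balls as in Lemma A.2, with $h=n^{-1/d}$, that covers $[0,1]^d$ up to a Lebesgue null set and has overlap at most $C$. We obtain covers from Besicovitch's theorem [12, Section 1.5]. It states that a family of closed balls with positive, bounded radii contains $C(d)$ subfamilies, each pairwise disjoint, that together cover the set of centers.

**Lemma A.3.** *Put $\theta=h^2+r/(r+c)$. If $v\in L^2(\mathcal X)$ is orthogonal to $G\mathbf 1_B$ for every ball $B$ of an $(n,r)$-cover, then $\|Gv\|_2\lesssim\theta\|v\|_2$.*

*Proof.* The function $u=Gv$ has integral zero on every ball. For $c>0$, summing (10) gives $\|u\|_2^2\lesssim(h^2+r/c)\,\mathcal E(u,u)$. For every $c$, we also have $\|u\|_2^2\le\kappa^{-2}\mathcal E(u,u)$. Hence $\|u\|_2^2\lesssim\theta\,\mathcal E(u,u)=\theta\langle u,v\rangle$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 4.1

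Lemma A.3 accounts for the damping factor in (5), but not for the volume factor $(nr^d)^{1/2}$. To gain it, we estimate $Gv$ in $L^1$. We need two lemmas.

**Lemma B.1.** *If $u=Gv$, then $\|\nabla u\|_{4/3}^2\le2\|v\|_2\|u\|_1$.*

*Proof.* Use $\Phi(t)=\operatorname{sgn}(t)(\sqrt{|t|+\epsilon}-\sqrt\epsilon)$ in (1). This gives
$$\int|\nabla u|^2(|u|+\epsilon)^{-1/2}\le2\int|v||u|^{1/2}\le2\|v\|_2\|u\|_1^{1/2}.$$
By Hölder's inequality, $\|\nabla u\|^2_{4/3}$ is at most the left side times $(\|u\|_1+\epsilon)^{1/2}$. Let $\epsilon\to0$. ∎

**Lemma B.2.** *Let $s=\nu-2>0$, and let $Q$ be a cube of side $h\le1$. Let $\xi_Q$ be the uniform distance on $Q$ from $\mathcal W$ to the polynomials of degree at most $s$. Then $\mathbb E\xi_Q^4\lesssim h^{4s}$.*

*Proof.* The stationary field $h^{-s}\mathcal W(h\,\cdot)$ has spectral density at most $|\omega|^{-2s-d}$. Write it in law as $Z_0+Z_1$, with spectra in $\{|\omega|\le1\}$ and $\{|\omega|>1\}$.

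Let $Z$ be either $Z_1$ or a derivative of $Z_0$ of order $\lfloor s\rfloor+1$. Its spectral measure $\mu$ satisfies $\int(1+|\omega|^{\beta})\,d\mu\le C$ with $\beta=\min\{s,1\}$. So $Z$ has bounded variance, and $\mathbb E|Z(y)-Z(y')|^2\le C|y-y'|^{\beta}$. Kolmogorov's continuity criterion, applied with a high Gaussian moment, bounds the fourth moment of $\sup_{[0,1]^d}|Z|$. Now approximate $Z_0+Z_1$ by the Taylor polynomial of $Z_0$ of degree $\lfloor s\rfloor$. ∎

*Proof of (U).* Let $r$ be as in (5).

**Step 1: the cover.** If $r=h$, use a regular grid of balls of radius $h$. Otherwise $S<\infty$ and $r^{d-1}=S/n$. For $x\in[0,1]^d$, let $\ell(x)$ be the largest $t\le h$ for which the open ball $B(x,t)$ has $\sigma$-measure at most $S/n$. It is positive, because $\sigma$ is finite and has no atoms.

If $\ell(x)<h$, the closed ball of radius $\ell(x)$ has $\sigma$-measure at least $S/n$. A disjoint family of these closed balls therefore has at most $n$ members of radius less than $h$. By volume, it has at most $Cn$ members of radius $h$. Besicovitch's theorem gives an $(n,r)$-cover, formed by the corresponding open balls.

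**Step 2: the approximation space.** Cover $[0,1]^d$ by a grid of at most $Cn$ cubes of side $h$. Let $\mathcal P$ be the space of piecewise polynomials of degree at most $\nu-2$ on this grid. Put
$$Y=G\big(\mathcal P+\operatorname{span}\{\mathbf 1_B\}\big),$$
where $B$ ranges over the cover. Then $\dim Y\le Cn$. Take $v\perp Y$ with $\|v\|_2=1$, and let $u=Gv$. Then $u$ is orthogonal to $\mathcal P$ and has integral zero on every $B$.

**Step 3: the $L^1$ estimate.** Put $\eta=h^2+(nr^d)^{1/2}\theta$. Lemma A.3 gives $\|u\|_2\lesssim\theta$. Summing (9) over the cover and using Lemma B.1,
$$\|u\|_1\lesssim h\|\nabla u\|_{4/3}+(nr^d)^{1/2}\|u\|_2\lesssim h\|u\|_1^{1/2}+(nr^d)^{1/2}\theta .$$
Hence $\|u\|_1\lesssim\eta$. Using Lemma B.1 once more, together with $h\le\eta^{1/2}$, we obtain
$$h\|\nabla u\|_{4/3}+(nr^d)^{1/2}\|u\|_2\lesssim\eta.\tag{13}$$

**Step 4: the forcing.** Let $\xi_B$ be the maximum of $\xi_Q$ over the boundedly many grid cubes that meet $B$. Put $\Xi=(n^{-1}\sum_B\xi_B^4)^{1/4}$. Lemma B.2 gives $\mathbb E\,\Xi^2\lesssim h^{2\nu-4}$.

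Since $u\perp\mathcal P$, we may subtract from $\mathcal W$ its best polynomial approximation on each cube. By (9),
$$|\langle f,v\rangle|=|\langle\mathcal W,u\rangle|\le\sum_B\xi_B\int_B|u|\lesssim h\sum_B\xi_B|B|^{1/4}\|\nabla u\|_{L^{4/3}(B)}+r^{d/2}\sum_B\xi_B\|u\|_{L^2(B)}.$$
We have $\sum_B\xi_B^4|B|\lesssim\Xi^4$ and $\sum_B\xi_B^2\lesssim n\Xi^2$. Hölder's inequality, bounded overlap and (13) then give
$$|\langle f,v\rangle|\lesssim\Xi\big\{h\|\nabla u\|_{4/3}+(nr^d)^{1/2}\|u\|_2\big\}\lesssim\Xi\,\eta .$$
The variable $\Xi$ does not depend on $v$, so $\operatorname{dist}(f,Y)\lesssim\Xi\eta$. Therefore $T_{Cn}\lesssim h^{\nu-2}\eta\le2\rho_n$, where the last step uses $nr^d\le1$. ∎

## Appendix C. Proof of Theorem 4.3

Here $r=n^{-1/\gamma}\le h$. In the proof of (U), constants may depend on $\gamma$ and $M$.

*Proof of (U).* Apply Besicovitch's theorem to the balls centered at $x\in[0,1]^d$ with radii
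$$\min\big\{h,\max\{r,\operatorname{dist}(x,\partial\mathcal X)\}\big\}.$$
An open ball of this family with radius greater than $r$ misses $\partial\mathcal X$. A ball with radius less than $h$ and in $[t,2t)$ lies within $4t$ of $\partial\mathcal X$, so a disjoint family contains at most $Ct^{-\gamma}$ such balls. Summing over $t=r,2r,4r,\dots$ gives at most $Cr^{-\gamma}=Cn$ balls, and there are at most $Cn$ more of radius $h$. We thus have an $(n,r)$-cover.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{G\mathbf 1_B\}$. Lemma A.3 gives $\|\Pi G\|=\|G\Pi\|\lesssim\theta$. By (4), $K=AA^*$ for the operator $A=GL:H^\alpha\to L^2(\mathcal X)$.

Choose a smooth $\chi$ that equals one within distance $r$ of $\partial\mathcal X$, vanishes beyond distance $3r$, and satisfies $|\nabla^j\chi|\lesssim r^{-j}$ for $j=0,1,2$. Consider the cubes of an $h$-grid that meet $[0,1]^d$, and the cubes of an $r$-grid that meet $\operatorname{supp}\chi$. There are at most $Cn$ of them. The functions $z\in H^\alpha$ that are $L^2$-orthogonal on each of these cubes to all polynomials of degree at most $\alpha$ form a closed subspace of codimension at most $Cn$.

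For such $z$ and such a cube $Q$ of side $t$, the Bramble–Hilbert lemma of integer or fractional order [11] gives
$$\|\nabla^jz\|_{L^2(Q)}\lesssim t^{\alpha-j}|z|_{H^\alpha(Q)},\qquad j=0,1,2.$$
Over either grid, the squared Sobolev seminorms on the right sum to at most $C\|z\|_{H^\alpha}^2$. Hence
$$\|z\|_2\lesssim h^\alpha\|z\|_{H^\alpha},\qquad\|L(\chi z)\|_2\lesssim r^{\alpha-2}\|z\|_{H^\alpha}.$$

The restriction of $(1-\chi)z$ to $\mathcal X$ has compact support in $\mathcal X$, so $Az=(1-\chi)z+GL(\chi z)$. Therefore
$$\|\Pi Az\|_2\lesssim(h^\alpha+\theta r^{\alpha-2})\|z\|_{H^\alpha}\lesssim n^{-1/2}\rho_n\|z\|_{H^\alpha}.$$
So $A$ is within $Cn^{-1/2}\rho_n$, in operator norm, of an operator of rank at most $Cn$. This holds for every $n$, and $\lambda_1\lesssim1$, so $\lambda_j\lesssim\rho_j^2/j$ for all $j$. Finally, $\rho_j\le\rho_n(n/j)^{(\nu-2)/d}$ for $j\ge n$. Summing over $j>n$ gives $T_n\lesssim\rho_n$.

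A planar curve of length at most $S$ is covered by at most $1+S/t$ discs of radius $t$. The Jordan domains in the theorem therefore belong to $\mathfrak M(1,C(1+S))$, and (U) holds for them too. ∎

*Proof of (L).* Use an array with $J=\lceil(2n)^{1/d}\rceil$ and $a=\ell=\epsilon_0r$. It occupies a cube of side $8J\ell$, which fits in $(0,\frac12)^d$ for a small $\epsilon_0=\epsilon_0(d)\le1$.

For $r\le t\le1$, the $t$-neighborhood of this cube has volume at most $C(nr^d+t^d)\le Ct^{d-\gamma}$. For $t<r$, the $t$-neighborhood of the spheres and cylinders in the array has volume at most
$$Cnr^{d-1}t=Cr^{d-1-\gamma}t\le Ct^{d-\gamma}.$$
The boundary of the unit cube contributes at most $Ct$. These constants depend only on $d$, so the domain lies in $\mathfrak M(\gamma,M_0(d))$.

For the Jordan class, attach $2n$ tight rooms of radius $a=\ell=1/(8n)$ along the top side of $(0,1)\times(0,\frac12)$, as in the construction of $\mathcal X_3$. The boundary has length at most $3+2n(2\pi+4)a<8$.

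In both cases, Lemma 4.2(a) supplies the first term of $\rho_n$. If $c\le1/a$, part (b) supplies the second. If $c>1/a$, then $r/(r+c)\le h^2$, and the second term is at most the first. Thus $\lambda_{2n}\gtrsim\rho_n^2/n$. ∎
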